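# CORRELATION SCREENING PRESERVES TEMPORAL CAUSAL BLOCKS EXACTLY WHEN THE LAGS ARE SUM-FREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Temporal causal discovery can be scaled up by screening all lagged correlations and splitting the screened graph into blocks. Single edges are known to cancel out of such a screen. This paper asks whether the blocks themselves can be wrong, and finds that the answer is arithmetic. Consider stable vector autoregressions with uncorrelated noise and a given set of lags, screened up to at least twice the longest lag. The screened and causal graphs always have the same connected components if and only if no lag is the sum of two lags. In that case the screen also measures every cut of the causal graph, without faithfulness, to within a factor that depends only on the conditioning and the number of lags. With coefficients bounded away from zero, a Gaussian trajectory of logarithmic length suffices. Conversely, one relation a + b = c among the lags permits arbitrarily large, sparse, well-conditioned, connected networks that the screen breaks into pieces of at most two series, at every horizon.

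## 1 INTRODUCTION

Causal discovery on very many time series relies on decomposition. VL-PCMCI (Anonymous, 2027) scores the correlations of $N$ series at lags $1,\dots,L$, keeps the large ones, and runs conditional-independence tests within and then across blocks. In several of its studies, the blocks are clusters of the screened graph.

The analysis of that pipeline requires every true edge to survive screening, which cancellation can prevent. Good blocks need much less. A lost edge leaves the block structure intact if other correlations still hold its endpoints together. Can all the correlations between two causally linked groups cancel at once?

For independent samples they cannot, because a covariance matrix and its inverse have the same diagonal blocks. A lagged screen, however, never looks at lag zero. The omission appears harmless when there are no contemporaneous effects. Yet consider the following system, with independent standard Gaussian noise:

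$$\begin{aligned}
X_t&=\tfrac54X_{t-1}-\tfrac34Y_{t-1}-\tfrac38(X_{t-2}+Y_{t-2})+\varepsilon_t,\\
Y_t&=\tfrac34X_{t-1}-\tfrac54Y_{t-1}-\tfrac38(X_{t-2}+Y_{t-2})+\varepsilon'_t .
\end{aligned}\tag{1}$$

It is stable, and each series strongly drives the other. Nevertheless, $X_s$ and $Y_t$ are independent for **every** $s\ne t$.

This paper shows that system (1) exists because $1+1=2$. Call a set of lags *sum-free* if it contains no $a,b,c$ with $a+b=c$, where $a=b$ is allowed. The sets $\{1,12\}$ and $\{1,24,168\}$ are sum-free, as is any set of odd lags. For these sets, no choice of dimension, graph or coefficients can hide a cut. For $\{1,2\}$, or the seasonal set $\{1,12,13\}$, a whole network can be hidden.

The paper makes three contributions:

1. **An exact criterion.** Sum-freeness is necessary and sufficient for the screen to preserve connected components in all systems (Theorem 1).
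2. **Both sides at every dimension.** Under a weaker, graphical condition, the screen measures all cuts up to dimension-free factors. Any additive relation among the lags permits invisible networks of unbounded size (Theorems 2 and 3).
3. **Guarantees for decomposition.** The positive result holds for the thresholded screen on one trajectory, for all partitions at once. It also bounds the coefficient error caused by blocking (Theorem 4 and Corollary 1).

## 2 Lagged screening at scale

The $N$ series follow

$$X_t=\sum_{\tau\in\mathcal L}A_\tau X_{t-\tau}+\varepsilon_t ,$$

where $\mathcal L$ is a set of $p\ge1$ positive integers with largest element $\ell$. There is an edge $(i,j,\tau)$ when $A_\tau(j,i)\ne0$. Own lags count as edges. Write $\Gamma_h=\mathbb E[X_tX_{t-h}^\top]$ and $B(z)=I-\sum_\tau A_\tau z^\tau$.

**Assumption 1** (Linear system). $B(z)$ is invertible for $|z|\le1$, the noise is centered and white with diagonal covariance $D\succ0$, and $X$ is the stationary solution.

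A *system* is a process satisfying Assumption 1. Neither faithfulness nor sparsity is assumed, and feedback is allowed.

**Screened and causal graphs.** The screen's population scores are $\rho(i,j,\tau)=\operatorname{corr}(X^i_{t-\tau},X^j_t)$ for $1\le\tau\le L$. The *screened graph* joins two distinct series when some score between them is nonzero. The *causal graph* joins them when some edge runs between them. Both are undirected graphs on the $N$ series.

**Cut weights.** Scale every series to unit variance. For a partition $\Pi$ into blocks, define

$$\mathcal C(\Pi)=\sum_{i\not\sim j}\sum_{\tau\in\mathcal L}A_\tau(j,i)^2,\qquad
\mathcal S(\Pi)=\sum_{i\not\sim j}\sum_{\tau=1}^{L}\rho(i,j,\tau)^2,$$

where $i\not\sim j$ runs over ordered pairs in different blocks. Conditioning is measured spectrally, as in Basu & Michailidis (2015). The number $\kappa\ge1$ is any bound such that the spectral density $f(z)=\sum_{h\in\mathbb Z}\Gamma_hz^h$ of the scaled series satisfies $\kappa^{-1}I\preceq f\preceq\kappa I$ on the unit circle. Every system has a finite $\kappa$.

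## 3 THE ARGUMENT: FLIP, COMPARE, PEEL

**Flip.** Suppose that all scores across a cut vanish, and change the sign of every series on one side. The lagged covariances stay the same. So does the noise covariance, because it is diagonal. The coefficients across the cut change sign. A hidden cut therefore produces two different systems with the same noise and the same lagged covariances.

**Compare.** Scale the noise of two such systems to $I$. Put $\Delta_\tau=A_\tau-A'_\tau$ and $H=\Gamma_0-\Gamma_0'$. The matrix $H$ is the part that the screen does not see. At the first lag $a$ with $\Delta_a\ne0$, comparison of the spectral factors gives (Section A.1)

$$\Delta_a=-A_aH+\sum_bA_{a+b}HA_b'^\top=-A'_aH+\sum_bA'_{a+b}HA_b^\top .$$

If $\mathcal L$ is sum-free, both sums vanish. Subtracting the two expressions gives $\Delta_aH=0$. Then $\|\Delta_a\|_F^2=-\operatorname{tr}(A_aH\Delta_a^\top)=0$, a contradiction.

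**Peel.** Repeating the comparison one lag at a time makes it quantitative. The sums need to vanish only at the positions of edges, which leads to a condition on the graph.

**Definition 1** (Staggered edges). An edge set is *staggered* if, whenever it contains $(k,i,b)$ and $(i,j,a)$, it contains no edge into $j$ at lag $a+b$.

In words, no variable has a parent and a grandparent at the same time step. Every edge set with sum-free lags is staggered. Let

$$\mathcal H=\{|a-b+c|:\ a\in\mathcal L,\ b,c\in\mathcal L\cup\{0\}\}\setminus\{0\}.$$

This set lies in $\{1,\dots,2\ell\}$ and has at most $(p+1)^3$ elements.

**Proposition 1** (Stability without lag zero; proof in Section A.1). *Take two systems with noise covariance $I$ and lags in $\mathcal L$, and suppose the union of their edge sets is staggered. Let $M$ bound the operator norms of $B,B^{-1},B',B'^{-1}$ on the unit circle. Then*

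$$\sum_\tau\|\Delta_\tau\|_F^2\le 8M^{-2}(4M^3)^{2p}\sum_{h\in\mathcal H}\|\Gamma_h-\Gamma'_h\|_F^2,
\qquad
\sum_{h\in\mathbb Z}\|\Gamma_h-\Gamma'_h\|_F^2\le2M^6\sum_\tau\|\Delta_\tau\|_F^2 .$$

## 4 When are screened blocks reliable?

### 4.1 The criterion

**Theorem 1** (Sum-free dichotomy; proof in Section A.4). *Fix $\mathcal L$ and a horizon $2\ell\le L\le\infty$. The following are equivalent.*

*(a) $\mathcal L$ is sum-free.*

*(b) In every system with lags in $\mathcal L$, the screened and causal graphs have the same connected components.*

*(c) Any two systems with lags in $\mathcal L$, the same noise variances and the same $\Gamma_h$ for $1\le h\le L$ have the same coefficients.*

The Yule–Walker equations recover a system from $\Gamma_0,\dots,\Gamma_\ell$. Part (c) says exactly when longer lags and the $N$ noise variances can replace the matrix $\Gamma_0$.

### 4.2 Correctness on staggered systems

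**Theorem 2** (Every cut is visible; proof in Section A.2). *If a system has staggered edges and $2\ell\le L\le\infty$, then every partition $\Pi$ satisfies*

$$(2\kappa)^{-7p}\,\mathcal C(\Pi)\ \le\ \mathcal S(\Pi)\ \le\ \kappa^7\,\mathcal C(\Pi).$$

*The lower bound holds even if only the lags in $\mathcal H$ are scored.*

The factors do not involve $N$, $L$ or the lengths of the lags. Hence minimizing the screened cut over any family of partitions, such as those with a given block size, minimizes the causal cut up to a factor depending only on $\kappa$ and $p$.

### 4.3 Invisible networks

**Theorem 3** (One relation suffices; proof in Section A.3). *For all positive integers $a,b$, there are Gaussian systems with arbitrarily many series and lags in $\{a,b,a+b\}$ such that:*

*(i) the causal graph is connected, every series has ten parents, every nonzero coefficient has magnitude at least $3/16$, and $\kappa=32$ is a valid bound;*

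*(ii) at every horizon, each component of the screened graph has at most two series, and if $a=b$ the screened graph has no edges;*

*(iii) if each nonzero coefficient is changed by at most $\eta\le1/80$, the system stays stable and every score that was zero stays below $4000\eta$ in magnitude.*

By (iii), a screen with a fixed positive threshold fails on a box of coefficients whose width does not shrink with $N$ or $L$. The exact examples are Gaussian, so replacing correlation by another measure of dependence between $X^i_{t-\tau}$ and $X^j_t$ does not expose them.

Better clustering does not help either. For $a=b$, the construction gives $n!$ systems on $2n$ series with identical scores, whose causal graphs are all the perfect matchings between two halves. Any rule that forms blocks of size at most $s$ from these scores cuts, on average over the systems, at least a fraction $1-s/n$ of the non-self edges.

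**Failure mode analysis.** Two small systems with $\mathcal L=\{1\}$ mark the scope of Theorem 2.

*Single edges can still vanish.* Let $W$ be white noise, let $U_t$ and $V_t$ each equal $W_{t-1}$ plus noise, and let $Y_t$ equal $2U_{t-1}-V_{t-1}$ plus noise. With unit noise variances, $V$ and $Y$ are uncorrelated at all lags. The screen loses that edge but keeps the path $V$–$W$–$U$–$Y$.

*Uncorrelated noise is needed.* Let $X_t=\frac23X_{t-1}-\frac13Y_{t-1}+\varepsilon_t$ and $Y_t=\varepsilon'_t$, with noise variances $\frac23$ and $1$ and noise covariance $\frac12$. Then every lagged cross-correlation is zero.

## 5 Thresholds, samples and blockwise error

### 5.1 The screen on one trajectory

The implemented screen computes sample correlations $\hat\rho$ from $T$ time points and keeps those with $|\hat\rho|\ge\theta$. Let $\hat{\mathcal S}(\Pi)$ be the sum of $\hat\rho^2$ over retained candidates that cross $\Pi$.

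**Theorem 4** (All partitions from one screen; proof in Section A.5). *There is an absolute constant $C$, and for all $\kappa$, $p$ and $\beta>0$ there is a $\theta_0\in(0,1)$, with the following property. Take a Gaussian system with staggered edges whose nonzero scaled coefficients have magnitude at least $\beta$. If $L\ge2\ell$, $0<\theta\le\theta_0$ and*

$$T\ge L+C\kappa\,\theta^{-2}\log(2NL/\delta),$$

*then with probability at least $1-\delta$, all partitions $\Pi$ satisfy*

$$\tfrac14(2\kappa)^{-7p}\,\mathcal C(\Pi)\le\hat{\mathcal S}(\Pi)\le4\kappa^7\,\mathcal C(\Pi).$$

*In particular, the retained candidates have exactly the connected components of the causal graph.*

No edge is required to have a marginal signal. Since the statement covers all partitions, the blocks may be chosen from the same data.

### 5.2 What blocking costs

Blocking omits the edges between blocks. It also biases the coefficients within a block, because outside parents become hidden. Let $A^\Pi_\tau$ be the population coefficients from regressing each series on lags $1,\dots,L$ of its own block. Both errors are counted by $\operatorname{Err}(\Pi)=\sum_\tau\|A_\tau-A_\tau^\Pi\|_F^2$.

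**Corollary 1** (The screen measures blockwise error; proof in Section A.6). *For a system with unit-variance series, staggered edges and finite $L\ge2\ell$,*

$$\kappa^{-7}\mathcal S(\Pi)\le\operatorname{Err}(\Pi)\le2\kappa^{10}(2\kappa)^{7p}\,\mathcal S(\Pi).$$

The error of a decomposition is thus known, up to these factors, before any block is fitted.

## 6 Related work

**Screening and cancellation.** Edgewise guarantees rest on a marginal signal or on partial faithfulness (Fan & Lv, 2008; Bühlmann et al., 2010; Anonymous, 2027). Graphlet screening counters cancellation by using correlations among predictors (Jin et al., 2014), which in a time series would include lag zero. Runge (2013) expands lagged correlations over paths. Kinnear & Mazumdar (2019) give examples of edges missed by pairwise Granger tests. They also prove recovery for acyclic graphs with at most one directed path between two nodes, under a no-cancellation assumption. The results here concern cuts, and allow feedback, multiple paths and exact cancellation.

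**Blocks from covariances.** Thresholding a sample covariance matrix gives the components of the graphical lasso estimate (Witten et al., 2011; Mazumder & Hastie, 2012). Theorem 3 shows that the corresponding principle fails for lagged screening. Schaub et al. (2020) and Martin et al. (2026) recover the communities of random block models from contemporaneous covariances of network dynamics. Theorem 2 needs neither a random graph model nor lag zero.

**Identification from second moments.** The closest precedent for Theorem 1 is its one-lag case. There $\Gamma_0=D+\Gamma_\ell\Gamma_0^{-1}\Gamma_\ell^\top$, an equation in $\Gamma_0$ with a unique positive definite solution (Ferrante & Levy, 1996). This yields (c), even at horizon $\ell$. The criterion for several lags appears to be new. Pierce & Haugh (1977) characterize Granger causality through cross-correlations of separately whitened series. System (1) shows that raw series cannot replace whitened ones, even in a finite autoregression with independent noise.

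**Borrowed techniques.** Comparing spectral factors through the positive Fourier coefficients of a product underlies the factorization method of Wilson (1972). Section A.5 localizes an inverse by polynomial approximation, following Demko et al. (1984).

## 7 Discussion and limitations

Whether a lagged screen can be trusted to form blocks is decided by the additive structure of the lags. If the lags are known to be sum-free, screening to twice the longest lag is enough. If they may contain a relation $a+b=c$, no horizon is enough. The screen should then include lag zero, even when the model has no contemporaneous effects. That single extra matrix product restores the components, by the Yule–Walker equations. In system (1), it reveals a correlation of $9/23$.

**Limitations and open directions.** The results concern linear, fully observed systems and correlations of unfiltered series. Necessity is a worst-case statement: an individual system with $a+b=c$ may screen well. The constants are conservative, so Theorem 4 does not certify a practical threshold such as $0.1$, and hubs or near-unit roots can make $\kappa$ large. Two questions remain open. One is whether the horizon $2\ell$ can be lowered to $\ell$ for every sum-free set. The other is whether the exponential dependence on $p$ is necessary.

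## AI USE STATEMENT

This paper was written by an AI system. It reports no experiments, and its proofs have not been independently checked.

## REFERENCES

Anonymous. Scaling temporal causal discovery to millions of variables. Under review at ICLR, 2027.

S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics*, 43(4):1535–1567, 2015.

P. Bühlmann, M. Kalisch, and M. H. Maathuis. Variable selection in high-dimensional linear models: partially faithful distributions and the PC-simple algorithm. *Biometrika*, 97(2):261–278, 2010.

S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43:491–499, 1984.

J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society B*, 70(5):849–911, 2008.

A. Ferrante and B. C. Levy. Hermitian solutions of the equation $X=Q+NX^{-1}N^*$. *Linear Algebra and its Applications*, 247:359–373, 1996.

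J. Jin, C.-H. Zhang, and Q. Zhang. Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research*, 15:2723–2772, 2014.

R. J. Kinnear and R. R. Mazumdar. Graph topological aspects of Granger causal network learning. arXiv:1911.07121, 2019.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5):1302–1338, 2000.

B. Martin, J. Agterberg, M. Cucuringu, A. Luati, and F. Sanna Passino. Spectral clustering of network time series via the sample covariance matrix. arXiv:2608.02922, 2026.

R. Mazumder and T. Hastie. Exact covariance thresholding into connected components for large-scale graphical lasso. *Journal of Machine Learning Research*, 13:781–794, 2012.

D. A. Pierce and L. D. Haugh. Causality in temporal systems: Characterizations and a survey. *Journal of Econometrics*, 5(3):265–293, 1977.

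J. Runge. On the graph-theoretical interpretation of Pearson correlations in a multivariate process and a novel partial correlation measure. arXiv:1310.5169, 2013.

M. T. Schaub, S. Segarra, and J. N. Tsitsiklis. Blind identification of stochastic block models from dynamical observations. *SIAM Journal on Mathematics of Data Science*, 2(2):335–367, 2020.

G. T. Wilson. The factorization of matricial spectral densities. *SIAM Journal on Applied Mathematics*, 23(4):420–426, 1972.

D. M. Witten, J. H. Friedman, and N. Simon. New insights and faster computations for the graphical lasso. *Journal of Computational and Graphical Statistics*, 20(4):892–900, 2011.

## APPENDIX

## A Proofs for Sections 3–5

**Notation.** For a matrix function $F(z)=\sum_hF_hz^h$ on the unit circle, with real coefficients, let $F^*=\sum_hF_h^\top z^{-h}$ and $\|F\|_2^2=\sum_h\|F_h\|_F^2$. Let $\|F\|_\infty$ be its largest operator norm on the circle. By Parseval's identity, multiplication by $F$ on either side increases $\|\cdot\|_2$ by a factor of at most $\|F\|_\infty$. For real matrices, $\langle U,V\rangle=\operatorname{tr}(UV^\top)$.

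Given a partition, $F^{\rm in}$ is the block-diagonal part of $F$, and $F^{\rm off}=F-F^{\rm in}$. The spectral density of a system is $f=B^{-1}DB^{-*}$.

### A.1 Proof of Proposition 1

Note that $M\ge1$. Put $\Delta=\sum_\tau\Delta_\tau z^\tau=B'-B$ and

$$P=\Delta B'^{-1}=I-BB'^{-1},\qquad P'=\Delta B^{-1}=B'B^{-1}-I .$$

By stability, $P$ and $P'$ contain only positive powers of $z$. Direct multiplication gives

$$B(f-f')B'^*=P+P'^*,\qquad B'(f-f')B^*=P'+P^*,\qquad P'-P=P'P. \tag{2}$$

The functions $P$ and $P'^*$ are orthogonal, and each has norm at most $M\|\Delta\|_2$. Hence $\|f-f'\|_2^2\le2M^6\|\Delta\|_2^2$, which is the second claim.

*Step 1: isolate lag zero.* Define

$$H=\Gamma_0-\Gamma_0',\qquad E=\sum_{|h|\in\mathcal H}(\Gamma_h-\Gamma'_h)z^h,\qquad R=BEB'^*,\qquad R'=B'EB^* .$$

Fix $a\in\mathcal L$. In the first two products of (2), the coefficient of $z^a$ involves $f-f'$ only at lags $a-b+c$ with $b,c\in\mathcal L\cup\{0\}$. At those lags $f-f'$ agrees with $H+E$. Therefore

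$$P_a=-A_aH+G_a+R_a,\qquad P'_a=-A'_aH+G'_a+R'_a, \tag{3}$$

where $G_a=\sum_{b\ge1}A_{a+b}HA_b'^\top$ and $G'_a=\sum_{b\ge1}A'_{a+b}HA_b^\top$.

*Step 2: use the staggering.* Let $(i,j,a)$ be an edge of either system. Entry $(j,i)$ of $A_{a+b}HA_b'^\top$ can be nonzero only if, in the union of the edge sets, $j$ has a parent at lag $a+b$ and $i$ has a parent at lag $b$. Definition 1 excludes this. The same holds for $G'_a$. Thus $G_a$ and $G'_a$ are orthogonal to both $A_a$ and $\Delta_a$.

*Step 3: eliminate $H$.* Pair the first equation of (3) with $\Delta_a$. Since $H$ is symmetric,

$$\langle P_a,\Delta_a\rangle=-\langle A_a,\Delta_aH\rangle+\langle R_a,\Delta_a\rangle .$$

Next subtract the two equations of (3), use $P'-P=P'P$, and pair with $A_a$:

$$\langle A_a,(P'P)_a\rangle=\langle A_a,\Delta_aH\rangle+\langle A_a,(R'-R)_a\rangle .$$

Combining these removes $H$:

$$\langle P_a,\Delta_a\rangle=-\langle A_a,(P'P)_a\rangle+\langle A_a,(R'-R)_a\rangle+\langle R_a,\Delta_a\rangle. \tag{4}$$

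*Step 4: bound the terms.* Since $-A_a$ is a Fourier coefficient of $B$, its operator norm is at most $M$. For any matrix functions $F$ and $K$, Cauchy–Schwarz gives

$$|\langle A_a,(FK)_a\rangle|\le M\sum_h\|F_h\|_F\|K_{a-h}\|_F\le M\|F\|_2\|K\|_2. \tag{5}$$

Put $u=\|\Delta\|_2\|E\|_2$. Because $R'-R=\Delta EB^*-BE\Delta^*$, inequality (5) bounds the second term on the right of (4) by $2M^2u$. The third term is at most $M^2u$.

Let $\Delta^{<a}=\sum_{\tau<a}\Delta_\tau z^\tau$ and $s_a=\|\Delta^{<a}\|_2$. The coefficient $(P'P)_a$ uses only coefficients of $P'$ and $P$ at lags below $a$. It therefore equals $(\Delta^{<a}B^{-1}\cdot\Delta^{<a}B'^{-1})_a$, and (5) bounds the first term by $M^3s_a^2$.

Finally, $P_a=\Delta_a+(\Delta^{<a}B'^{-1})_a$, so

$$\langle P_a,\Delta_a\rangle\ge\|\Delta_a\|_F^2-Ms_a\|\Delta_a\|_F\ge\tfrac12\|\Delta_a\|_F^2-\tfrac12M^2s_a^2 .$$

*Step 5: peel.* Equation (4) now gives $\|\Delta_a\|_F^2\le3M^3s_a^2+6M^2u$, and hence

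$$s_{a+1}^2\le4M^3s_a^2+6M^2u .$$

The sequence $s_a$ starts at zero and changes only at the $p$ lags in $\mathcal L$. Summing the geometric series gives $\|\Delta\|_2^2\le8M^2(4M^3)^{p-1}u$. Thus $\|\Delta\|_2\le2M^{-1}(4M^3)^p\|E\|_2$. Squaring, and using $\|E\|_2^2=2\sum_{h\in\mathcal H}\|\Gamma_h-\Gamma_h'\|_F^2$, proves the first claim. □

### A.2 Proof of Theorem 2

The series have unit variance, so $D\preceq I$. Also $D=BfB^*\succeq\kappa^{-1}BB^*$ on the circle. This gives $\|B\|_\infty\le\sqrt\kappa$ and, after averaging over the circle, $D\succeq\kappa^{-1}I$.

Mark the rescaled system $D^{-1/2}X$ with a tilde. Its noise covariance is $I$, and $\kappa^{-1}I\preceq\tilde f\preceq\kappa^2I$. Since $\tilde f^{-1}=\tilde B^*\tilde B$, it follows that $\|\tilde B\|_\infty\le\sqrt\kappa$ and $\|\tilde B^{-1}\|_\infty\le\kappa$. The rescaling multiplies each squared coefficient by a factor in $[\kappa^{-1},\kappa]$, and each squared covariance by a factor in $[1,\kappa^2]$.

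Draw one independent uniform sign per block, and let $J$ be the resulting diagonal matrix. Every matrix $U$ satisfies $\mathbb E\|U-JUJ\|_F^2=2\|U^{\rm off}\|_F^2$. The system with coefficients $J\tilde A_\tau J$ and noise covariance $I$ has the same edges and norm bounds as the rescaled system. Its covariances are $J\tilde\Gamma_hJ$.

Apply Proposition 1 to this pair with $M=\kappa$, average over $J$, and undo the rescaling. The first inequality gives

$$\mathcal C(\Pi)\le8\kappa(4\kappa^3)^{2p}\sum_{h\in\mathcal H}\|\Gamma_h^{\rm off}\|_F^2\le(2\kappa)^{7p}\sum_{h\in\mathcal H}\|\Gamma_h^{\rm off}\|_F^2 .$$

The last sum is at most $\mathcal S(\Pi)$, because $L\ge2\ell$. The second inequality gives

$$2\,\mathcal S(\Pi)\le\|f^{\rm off}\|_2^2\le2\kappa^7\mathcal C(\Pi). \tag{6}$$

These are the two claimed bounds. □

### A.3 Proof of Theorem 3

*Two series.* Rotate system (1) to $U=(X+Y)/\sqrt2$ and $V=(X-Y)/\sqrt2$. The noise covariance remains $I$, and the lag polynomial becomes

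$$B_0(\zeta)=\begin{pmatrix}1+\frac34\zeta^2&-2\zeta\\-\frac12\zeta&1\end{pmatrix},\qquad
B_0(\zeta)^{-1}=\frac1{1-\zeta^2/4}\begin{pmatrix}1&2\zeta\\ \frac12\zeta&1+\frac34\zeta^2\end{pmatrix}.$$

The system is therefore stable. For $|\zeta|=1$, put $g=|1-\zeta^2/4|^2=\frac{17}{16}-\frac14(\zeta^2+\bar\zeta^2)$. Then

$$B_0^{-1}B_0^{-*}=\frac1g\begin{pmatrix}5&2(\zeta+\bar\zeta)\\2(\zeta+\bar\zeta)&5-3g\end{pmatrix}.$$

Rotating back gives

$$f_{XX}=\frac4{|1-\zeta/2|^2}-\frac32,\qquad f_{YY}=\frac4{|1+\zeta/2|^2}-\frac32,\qquad f_{XY}=\frac32. \tag{7}$$

The cross-spectrum is constant, so all cross-covariances at nonzero lags vanish. Both variances equal $23/6$.

The spectral matrix has trace $10/g-3$ and determinant $1/g$, where $g\ge9/16$. Its eigenvalues lie between determinant/trace and the trace, hence in $[16/133,\,133/9]$. After division by $23/6$, they lie in $[1/32,\,32]$.

*General lags.* Fix $n\ge1$. If $a=b$, let $\Theta(z)=z^aI_n$. Otherwise let

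$$\Theta(z)=\begin{pmatrix}0&z^a\\z^b&0\end{pmatrix}\otimes I_n .$$

In both cases $\Theta^2=z^{a+b}I$, and $\Theta$ is unitary on the circle. Take $X$ and $Y$ to be vectors with independent standard Gaussian noise. In (1), replace the one-step delay by $\Theta$ and the two-step delay by $\Theta^2$. The lags then lie in $\{a,b,a+b\}$.

The formula for $B_0^{-1}$ holds with $\Theta$ in place of $\zeta$, so the system is stable. Diagonalizing $\Theta(z)$ by a unitary matrix shows that (7) and the eigenvalue bounds hold with the same substitution. In particular, $f_{XY}=\frac32I$. No power $\Theta^k$ with $k\ne0$ has a constant term, so all variances remain $23/6$.

*Mixing the copies.* Let $Q$ be an orthogonal $n\times n$ matrix. Put $\bar Q=Q$ if $a=b$, and $\bar Q=I_2\otimes Q$ otherwise. Then $\bar Q$ commutes with $\Theta$. Replacing $Y$ by $\bar QY$ preserves the noise law, stability and the spectral eigenvalues. It gives

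$$\begin{aligned}
X&=(\tfrac54\Theta-\tfrac38\Theta^2)X-(\tfrac34\Theta+\tfrac38\Theta^2)\bar Q^\top Y+\varepsilon,\\
Y&=(\tfrac34\Theta-\tfrac38\Theta^2)\bar QX-(\tfrac54\Theta+\tfrac38\Theta^2)Y+\varepsilon'.
\end{aligned}\tag{8}$$

The blocks $f_{XX}$ and $f_{YY}$ are unchanged, and $f_{XY}=\frac32\bar Q^\top$ is still constant. Thus the variances and all $\Gamma_h$ with $h\ge1$ do not depend on $Q$. Since $f_{XX}$ and $f_{YY}$ are functions of $\Theta$, claim (ii) follows. Permutation matrices $Q$ give the matchings of Section 4.3.

For (i), let $n\ge4$ be even and take $Q=Q_1Q_2$. Here $Q_1$ applies $2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to the coordinate pairs $(1,2),(3,4),\dots$, and $Q_2$ applies it to $(2,3),\dots,(n,1)$. Rows $2k-1$ and $2k$ of $Q$ have entries $\pm\frac12$ in columns $2k-2,\dots,2k+1$ modulo $n$, and zeros elsewhere.

Consecutive row pairs share columns, so the bipartite support graph of $Q$ is connected. When $a\ne b$, the terms in $\Theta$ join its two copies. Hence the causal graph of (8) is connected. Each series has $2+8$ parents, and the smallest coefficient magnitude is $3/16$. Scaling to unit variance leaves the coefficients unchanged, because all variances are equal.

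*Perturbation.* Every row and column has ten coefficients in total. The perturbation therefore changes $B$ by at most $10\eta$ in operator norm on the closed disc. There $\|B^{-1}\|\le4$, by the eigenvalue bound and the maximum principle. For $\eta\le1/80$, the perturbed inverse exists, has norm at most $8$, and differs from $B^{-1}$ by at most $320\eta$. The spectral density, and hence each covariance, changes by at most $12\cdot320\eta$. All variances are at least $1$, which proves (iii). □

### A.4 Proof of Theorem 1

Suppose that $\mathcal L$ is sum-free, so every edge set with these lags is staggered. By Theorem 2, $\mathcal S(\Pi)=0$ if and only if $\mathcal C(\Pi)=0$. The components of a graph form its finest partition with zero cut weight, so (b) holds. Rescaling both systems by $D^{-1/2}$ and applying Proposition 1 gives (c).

Suppose instead that $a,b,a+b\in\mathcal L$. Theorem 3 contradicts (b). The two systems (8) with $Q=I$ and $Q=-I$ contradict (c). □

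### A.5 Proof of Theorem 4

Write $c=(2\kappa)^{-7p}$ and $\mathcal C=\mathcal C(\Pi)$. By Theorem 2, the crossing scores at lags in $\mathcal H$ have squared sum at least $c\,\mathcal C$. The first two steps show that scores below $2\theta$ in magnitude contribute at most $c\,\mathcal C/2$. Distances refer to the causal graph.

*Distant pairs.* In the notation of Section A.2, put $K=I-\kappa^{-1}\tilde B^*\tilde B$ and $\lambda=1-\kappa^{-3}$. Then $0\preceq K\preceq\lambda I$ and $\tilde f=\kappa^{-1}\sum_{k\ge0}K^k$. The entries of $K^k$ vanish beyond distance $2k$.

Taking the block-diagonal part does not increase operator norms. Comparing $\tilde B^*\tilde B$ with the block-diagonal function $(\tilde B^{\rm in})^*\tilde B^{\rm in}$ therefore gives

$$\|K^{\rm off}\|_2\le2\kappa^{-1/2}\|\tilde B^{\rm off}\|_2\le2\sqrt{\mathcal C}.$$

Telescoping $K^k-(K^{\rm in})^k$ gives $\|(K^k)^{\rm off}\|_2\le2k\lambda^{k-1}\sqrt{\mathcal C}$. Each score is bounded in magnitude by the corresponding rescaled covariance. Hence the crossing scores at distance greater than $2m$ have squared sum at most

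$$4\,\mathcal C\Big(\sum_{k>m}k\lambda^{k-1}\Big)^2 .$$

Choose $m=m(\kappa,p)\ge1$ so that this is at most $c\,\mathcal C/4$.

*Nearby pairs.* Since $\|B\|_\infty^2\le\kappa$, the squared coefficients in any row or column sum to at most $\kappa$. All degrees are therefore at most $d=2\kappa/\beta^2$.

At most $\mathcal C/\beta^2$ edges cross $\Pi$. A crossing pair within distance $2m$ has a crossing edge on a shortest path. Both members of the pair lie within distance $2m$ of the source of that edge. So there are at most $(d+1)^{4m}\mathcal C/\beta^2$ such ordered pairs. Their scores below $2\theta$ at lags in $\mathcal H$ contribute at most

$$4\theta^2(p+1)^3(d+1)^{4m}\,\mathcal C/\beta^2 .$$

Choose $\theta_0=\theta_0(\kappa,p,\beta)<1$ so that this is at most $c\,\mathcal C/4$. For every partition, the crossing scores with $|\rho|\ge2\theta$ then have squared sum at least $c\,\mathcal C/2$.

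*Sampling error.* A centered Gaussian vector $\xi$ with covariance $\Sigma$ satisfies

$$\Pr\Big(\big|\|\xi\|^2-\operatorname{tr}\Sigma\big|>2\|\Sigma\|_F\sqrt x+2\|\Sigma\|x\Big)\le2e^{-x}$$

(Laurent & Massart, 2000, Lemma 1). Apply this to the $n=T-\tau$ consecutive values of $X^i_{t-\tau}$, of $X^j_t$, and of their sum. Each of these processes has variance at most $4$ and spectral density at most $4\kappa$. Hence $\|\Sigma\|\le4\kappa$ and $\|\Sigma\|_F^2\le16\kappa n$. The two sample means are Gaussian with variance at most $\kappa/n$.

Take $x$ to be a small absolute multiple of $n\theta^2/\kappa$. Polarization gives

$$\Pr\big(|\hat\rho-\rho|>\theta/2\big)\le10\,e^{-c_0n\theta^2/\kappa}$$

for an absolute $c_0>0$. For $C$ large enough, a union bound shows that all $N^2L$ errors are at most $\theta/2$ with probability at least $1-\delta$.

*Conclusion.* This event does not depend on $\Pi$. On it, every retained candidate has $|\hat\rho|\le2|\rho|$, so $\hat{\mathcal S}\le4\mathcal S\le4\kappa^7\mathcal C$. Every candidate with $|\rho|\ge2\theta$ is retained and has $|\hat\rho|\ge\frac34|\rho|$. Hence $\hat{\mathcal S}\ge\frac9{32}c\,\mathcal C\ge\frac14c\,\mathcal C$. □

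### A.6 Proof of Corollary 1

The matrices $A_\tau^\Pi$ are block diagonal, so $\operatorname{Err}(\Pi)\ge\mathcal C(\Pi)\ge\kappa^{-7}\mathcal S(\Pi)$.

Put $B^\Pi=I-\sum_\tau A^\Pi_\tau z^\tau$ and $\Delta=B^\Pi-B$. The normal equations state that $(B^\Pi f^{\rm in})_\tau=0$ and $(Bf)_\tau=0$ for $1\le\tau\le L$. Hence $(\Delta f^{\rm in})_\tau=(Bf^{\rm off})_\tau$ at these lags. Pair with $\Delta_\tau$ and sum over $\tau$. Since $f^{\rm in}\succeq\kappa^{-1}I$ and $\|B\|_\infty\le\sqrt\kappa$,

$$\kappa^{-1}\|\Delta\|_2^2\le\sqrt\kappa\,\|f^{\rm off}\|_2\,\|\Delta\|_2 .$$

By (6), $\operatorname{Err}(\Pi)=\|\Delta\|_2^2\le2\kappa^{10}\mathcal C(\Pi)$. Theorem 2 completes the proof. □
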